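# Momentum Without a Smoothness Constant: Optimization via Adaptive Fixed-Time Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A rescaled gradient flow minimizes any function obeying the Polyak-Łojasiewicz (PL) inequality in a time bounded independently of the initialization. When the state is driven by momentum alone, existing fixed-time guarantees need a globally Lipschitz gradient, and that of Budhraja et al. (2022) needs strong convexity as well. We construct a Hessian-free momentum flow, with one adaptive scalar gain, that is fixed-time stable for every PL function with a locally Lipschitz gradient. The flow uses no constant of the objective, and its gain stays bounded along each trajectory. Its settling-time bound is independent of dimension and smoothness, and exceeds the exact worst-case time of the first-order flow by an arbitrarily small additive term. The same flow tolerates relative gradient errors of any level below one and has constant regret. We also prove that fast adaptation is necessary. In dimension two or more, every flow in a broad class of momentum dynamics with at most linearly growing memory fails to converge in fixed time on some PL function.

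## 1. Introduction and Related Work

Momentum is a standard ingredient of first-order optimization (Polyak 1964), and differential equations are a convenient setting in which to study it. In continuous time, a minimizer can be reached exactly. This behavior is described by finite-time stability (Bhat and Bernstein 2000), and by fixed-time stability (FxTS) when one deadline serves all initial conditions (Polyakov 2012). For first-order dynamics, Cortés (2006) obtained finite-time convergence by normalizing the gradient. Garg and Panagou (2021) then introduced a fixed-time stable gradient flow (FxTS-GF) for PL functions with a locally Lipschitz gradient.

The main result of Budhraja et al. (2022, Theorem 5) concerns a momentum counterpart, in which the state moves along a filtered gradient $v$. It asserts FxTS when the objective is strongly convex, its gradient is $L$-Lipschitz, and the filter gain exceeds $L$. It also requires $s^{-\frac{p-2}{p-1}}+s^{\frac{2-q}{q-1}}$ to be decreasing on $(0,\infty)$, where $p>2$ and $1<q<2$. This function tends to infinity with $s$, so the last hypothesis can hold only on a bounded range. Robustness and regret of the momentum flow are left open there.

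Later work has followed three routes.

- **Direct gradient terms.** GenFlow(M) (Baranwal et al. 2024) is fixed-time stable for $C^1$ PL functions with a unique minimizer. It places a complete first-order fixed-time field in $\dot x$, and this field supplies the decrease of the objective. The resulting time bound grows with the dimension.
- **Rescaling.** Ozaslan and Jovanović (2024) turn globally Lipschitz, exponentially stable dynamics into fixed-time dynamics under a growth condition. Their bound involves the Lipschitz constant, as do the heavy-ball rates under the PL inequality of Apidopoulos, Ginatta, and Villa (2022). Zhou, Li, and Nagahara (2026) prove finite-time convergence of a rescaled heavy ball for a bounded, positive definite Hessian.
- **Energy shaping.** Non-quadratic kinetic energies were used for optimization by Maddison et al. (2018). The design closest to ours is the nonlinear-momentum flow of Shi (2026), which combines such an energy with power-law damping. It is finite-time stable at an isolated minimizer under radial growth conditions. That paper lists fixed-time convergence, weaker global conditions, and robustness to gradient errors as future work.

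In this paper, we show that a flow driven by momentum alone can match the guarantee of FxTS-GF, on the same class of functions and with nearly the same settling time (Theorem 1). Strong convexity, global smoothness, uniqueness of the minimizer, and the lower bound on the gain are all removed. We then establish robustness and a regret bound (Theorems 2 and 3). If the gradient is globally Lipschitz, any constant gain suffices (Theorem 4). Without that hypothesis, neither constant nor slowly adapting gains suffice (Theorem 5). Thus the earlier rescaling and energy-shaping designs cannot reach the conclusion of Theorem 1 through a better analysis.

Raising a gain according to a measured error is a classical idea in adaptive control (Willems and Byrnes 1984; Ilchmann and Ryan 1994). Here the growth is quadratic in the gain, so the reciprocal of the initial gain bounds the total lag between momentum and gradient. A second Lyapunov function then excludes blow-up. This differs from prescribed-time control (Song et al. 2017), where the gain diverges at the deadline by design.

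**Notation**: The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_n$ is the standard basis. We write $\hat y=y/\|y\|$ for $y\ne0$, and $\hat 0=0$. The class $C^{loc}_{1,1}$ consists of functions with a locally Lipschitz gradient. Solutions are locally absolutely continuous and, unless an interval is specified, maximal. Differential relations hold almost everywhere. Uniqueness of solutions is not assumed, and our upper bounds hold for every solution.

## 2. Preliminaries

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ under the following hypotheses.

**Assumption 1.** The function $f$ attains its minimum $f^\star$ on a nonempty set $X^\star$.

**Assumption 2.** The function $f$ belongs to $C^{loc}_{1,1}$, and for some $\mu>0$,
$$\tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^\star)\qquad\text{for all }x\in\mathbb R^n.$$

A flow with position $x$ and momentum $v$ is called *FxTS with settling time at most $T$* if three conditions hold: all solutions exist on $[0,\infty)$, each point of $X^\star\times\{0\}$ is Lyapunov stable, and every solution $(x,v)$ rests at such a point for $t\ge T$.

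Fix $c_1,c_2>0$ and $0<a<1<b$, and set
$$\phi(s)=c_1s^a+c_2s^b,\qquad \Phi(y)=\phi(\|y\|)\hat y,\qquad P(s)=s\phi(s).$$
We will use the scaling inequality
$$P(\kappa s)\ge\kappa^{1+b}P(s),\qquad 0\le\kappa\le1.\tag{1}$$
The next lemma is the usual integral estimate of a settling time, with an integrable error term.

**Lemma 1.** *Let $H$ be an increasing bijection of $[0,\infty)$ that is $C^1$ on $(0,\infty)$, and let $I_H=\int_0^\infty H'(s)/P(s)\,ds<\infty$. Suppose that $V$ is positive and absolutely continuous on $[0,t]$ and satisfies*
$$\dot V\le P(H^{-1}(V))\,(-\gamma+m),\qquad\text{where }\gamma>0,\quad \int_0^t m\le\bar m .$$
*Then $t<(I_H+\bar m)/\gamma$.*

*Proof.* The function $\Theta(V)=\int_0^V dy/P(H^{-1}(y))$ takes values in $[0,I_H)$, and $\frac d{dt}\Theta(V)\le-\gamma+m$. Integration gives the claim. ∎

### Fixed-Time Stable Gradient Flow (FxTS-GF)

In this notation, FxTS-GF is $\dot x=-\Phi(\nabla f(x))$, and it satisfies $\dot f=-P(\|\nabla f\|)$. Lemma 1 with $H(s)=s^2/(2\mu)$ bounds its settling time by
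$$T_\star:=\frac1\mu\int_0^\infty\frac{ds}{\phi(s)}=\frac{\pi\,c_1^{\vartheta-1}c_2^{-\vartheta}}{\mu(b-a)\sin(\pi\vartheta)},\qquad\vartheta=\frac{1-a}{b-a}.$$
For $f=\frac\mu2\|x\|^2$, the gradient norm $u$ obeys $\dot u=-\mu\phi(u)$. Hence $T_\star$ is the exact worst-case settling time. Exact bounds of this kind appear in Aldana-López et al. (2019).

## 3. FxTS Gradient Flow with Adaptive Momentum

Define the friction law
$$\psi(\tau)=\sqrt\tau+\tau^2,\qquad\Psi(v)=\psi(\|v\|)\hat v .$$
Let $G=G(x)$ denote the measured gradient, and abbreviate
$$w=\Psi(v),\qquad s=\|w\|,\qquad N=\max\{\|G\|,s\},\qquad\sigma=\frac{\|G-w\|}{N},$$
with $\sigma=0$ when $N=0$. The quantity $\sigma\in[0,2]$ is the relative lag between momentum and gradient. The proposed flow, FxTS(AM)-GF, is
$$\dot x=-\Phi(w),\qquad\dot v=\lambda\,(G-w),\qquad\dot\lambda=\lambda^2\sigma\,(1+P(N)).\tag{2}$$
The initial values $x(0),v(0)$ are arbitrary, and $\lambda(0)\ge\lambda_0$ for a design parameter $\lambda_0>0$.

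The velocity in (2) is a function of $v$ alone, so the gradient acts only as a force. The right-hand side is locally bounded, continuous where $N>0$, and zero where $N=0$. Local solutions therefore exist. A solution can cease to exist in finite time only by becoming unbounded.

For now, the case of interest is $G=\nabla f$. To avoid repeating arguments in Section 4, the lemmas below allow an error.

**Assumption 3.** We have $G=\nabla f+\varepsilon$, where $\varepsilon:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and, for some $\theta\in[0,1)$ and $l\ge0$,
$$\|\varepsilon\|\le\theta\|\nabla f\|,\qquad\|\varepsilon\|^2\le l\,(f-f^\star).$$
We write $\nu=1-\theta$.

If $\nabla f$ is $L$-Lipschitz, the second bound follows from the first with $l=2L$.

We record three elementary facts. The gain equation gives the *lag budget*
$$\int_0^t\sigma\,(1+P(N))=\frac1{\lambda(0)}-\frac1{\lambda(t)}\le\frac1{\lambda(0)}.\tag{3}$$
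For $N>0$, the triangle and Bernoulli inequalities give
$$\min\{\|G\|,s\}\ge(1-\sigma)N,\qquad(s/N)^{1+b}\ge1-(1+b)\sigma.\tag{4}$$
Since $\frac d{dt}\|v\|\le\lambda(\|G\|-s)$, we also have
$$s(t)\le\max\Big\{s(0),\ \max_{[0,t]}\|G\|\Big\}.\tag{5}$$
In particular, however large the gain, the speed never exceeds the larger of its initial value and the first-order speeds $\phi(\|G\|)$ at the points visited.

Let $r=\psi^{-1}$, so that $\|v\|=r(s)\le s^2$. Define
$$K(s)=\int_0^{r(s)}\phi(\psi(\tau))\,d\tau\le r(s)\phi(s),\qquad V=f(x)-f^\star+\frac{K(s)}\lambda .$$
The gradient of $K(s)$ with respect to $v$ is $\Phi(w)$, and $\lambda$ is nondecreasing. Thus
$$\dot V\le\Phi(w)^\intercal(G-w-\nabla f)\le\phi(s)\,(\|\varepsilon\|-s).\tag{6}$$
We will compare $V$ with $H(s)=s^2/(2\mu)+K(s)/\lambda_0$. Since $K'=\phi r'$,
$$I_H=T_\star+\frac J{\lambda_0},\qquad J:=\int_0^\infty\frac{r'(s)}s\,ds=\int_0^\infty\frac{d\tau}{\psi(\tau)}=\frac{4\pi}{3\sqrt3}<\frac52.\tag{7}$$

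**Lemma 2.** *The map $\Psi^{-1}$ is $C^1$, and its Jacobian at $y$ has norm at most $2\|y\|$. For all $u,v\in\mathbb R^n$,*
$$(v-u)^\intercal(\Psi(v)-\Psi(u))\ge\tfrac12\|v-u\|\,\|\Psi(v)-\Psi(u)\|.$$

*Proof.* At a point of norm $\tau>0$, the Jacobian of $\Psi$ is symmetric, with radial eigenvalue $\psi'(\tau)$ and tangential eigenvalue $\psi(\tau)/\tau$. Both are at least $1/(2\sqrt\tau)\ge1/(2\psi(\tau))$. Together with $\|\Psi^{-1}(y)\|\le\|y\|^2$, this proves the first claim.

The ratio of the two eigenvalues lies in $[\frac12,2]$, and their singularity at the origin is integrable along segments. The average $Q$ of the Jacobian over the segment from $u$ to $v\ne u$ therefore satisfies $mI\preceq Q\preceq2mI$ for some $m>0$. The second claim follows from $\Psi(v)-\Psi(u)=Q(v-u)$. ∎

The bound (3) is useful only if $\lambda$ does not blow up. The next lemma ensures this, using the square-root device of Łojasiewicz's finite-length argument.

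**Lemma 3.** *Under Assumptions 1–3, the following hold for (2), and also when $\lambda$ is held constant.*

*(a) Each point of $X^\star\times\{0\}$ is Lyapunov stable, uniformly in $\lambda(0)\ge\lambda_0$. In particular, a solution that reaches this set is constant afterwards.*

*(b) A solution along which $V$ is bounded exists on $[0,\infty)$.*

*Proof.* Assumption 3 gives $\nu\|\nabla f\|\le\|G\|\le2\|\nabla f\|$. If $G\ne0$, its angle with $\nabla f$ is at most $\arcsin\theta$, so $\hat G^\intercal\nabla f\ge\nu\|\nabla f\|$. If also $w\neq0$, then $\|\hat G-\hat w\|\le2\sigma$. Hence, whenever $w\ne0$,
$$\hat w^\intercal\nabla f\ge\frac\nu2\|G\|-\frac2\nu\,\sigma N.\tag{8}$$
This also holds when $G=0$, since then $\nabla f=0$.

Let $B$ be a closed ball, and let $L>0$ be a Lipschitz constant of $G$ on $B$. Consider
$$Y=f(x)-f^\star+\eta\,\|v-\Psi^{-1}(G(x))\|,\qquad\eta=\frac\nu{8L}.$$
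While $x\in B$, we have $\|\dot G\|\le L\phi(s)$, so Lemma 2 yields
$$\frac d{dt}\|v-\Psi^{-1}(G)\|\le-\frac\lambda2\,\sigma N+2L\|G\|\phi(s).$$
(Where the norm vanishes, $\sigma=0$ and the derivative is zero almost everywhere.) Combining this with $\dot f=-\phi(s)\hat w^\intercal\nabla f$ and (8), we obtain
$$\dot Y\le-\frac\nu4\|G\|\phi(s)-\Big(\frac{\eta\lambda}2-\frac2\nu\phi(s)\Big)\sigma N.$$

Now suppose that, on an interval $[t_0,t_1]$,
$$x\in B\qquad\text{and}\qquad\phi(s)\le\nu\eta\lambda/12.\tag{9}$$
Then the term in parentheses is at least $\eta\lambda/4+\phi(s)/\nu$. Since $\|G\|+\sigma N\ge N$ and $\|\dot x\|=\phi(s)$,
$$\dot Y\le-\frac N4\big(\nu\|\dot x\|+\eta\lambda\sigma\big).$$
The PL inequality and $\|\Psi^{-1}(y)\|\le\|y\|^2$ give $Y\le C^2N^2$, where $C^2=1/(2\mu\nu^2)+2\eta$. Moreover, $Y=0$ implies $N=0$. Integrating the derivative of $\sqrt Y$ for as long as $Y>0$, we find
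$$Y(t_1)\le Y(t_0),\qquad\int_{t_0}^{t_1}\big(\nu\|\dot x\|+\eta\lambda\sigma\big)\le8C\sqrt{Y(t_0)}.\tag{10}$$

*(a)* Take $B$ centered at $x^\star\in X^\star$. Condition (9) holds in a neighborhood of $(x^\star,0)$ for all $\lambda\ge\lambda_0$. While the solution stays there, (10) gives
$$\|x(t)-x(0)\|\le\frac{8C}\nu\sqrt{Y(0)},\qquad\|v(t)\|\le\frac{Y(0)}\eta+L^2\|x(t)-x^\star\|^2.$$
These bounds tend to zero as $(x(0),v(0))\to(x^\star,0)$. A solution starting close enough thus never leaves the neighborhood, and stability follows.

*(b)* Suppose that the maximal interval is $[0,t_*)$ with $t_*<\infty$, and put $u=1+\sup\sqrt{lV}$. By (6),
$$\dot V+\|\dot x\|\le\phi(s)(u-s)\le P(u).$$
So $x$ has finite length and stays in some ball $B$. By (5), $s$ and $N$ are bounded as well. It follows that $\lambda\uparrow\infty$, and hence (9) holds on some interval $[t_0,t_*)$. Then (10) bounds
$$\log\frac{\lambda(t)}{\lambda(t_0)}\le\int_{t_0}^t\lambda\sigma\,(1+P(N))$$
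uniformly in $t<t_*$. This is a contradiction. ∎

The following theorem is the main result of the paper.

**Theorem 1 (FxTS(AM)-GF).** *Let Assumptions 1 and 2 hold, let $G=\nabla f$, and let $\lambda_0>0$ be arbitrary. Then (2) is FxTS with settling time*
$$T\le T_\star+\frac{b+4}{\lambda_0},\tag{11}$$
*and $\lambda$ is bounded along every solution. The term $T_\star$ cannot be lowered: for $f=\frac\mu2\|x\|^2$, the supremum of the settling times over all initial states with $\lambda(0)\ge\lambda_0$ is at least $T_\star$.*

*Proof.* By (6), $\dot V\le-P(s)$. Lemma 3 then gives global existence and stability.

While $V>0$, set $S=H^{-1}(V)$. The PL inequality gives $V\le H(N)$, so $S\le N$. Using (1) and (4),
$$\dot V\le-(s/N)^{1+b}P(N)\le-(s/N)^{1+b}P(S)\le P(S)\big(-1+(1+b)\sigma\big).\tag{12}$$
By Lemma 1, (3), and (7), $V$ vanishes by time $T_\star+(J+1+b)/\lambda_0$. From then on the whole state, including $\lambda$, is constant. This proves (11) and the boundedness of the gain.

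For the last claim, let $u=\mu\|x\|$ and fix $0<u_1<u_0$. Start from $u(0)=u_0$ and $v(0)=0$. Monotonicity of $V$ gives $u\le u_0$, and (5) gives $s\le u_0$. Therefore $s-u\le\sigma u_0$. The function $\phi$ is increasing, and it is Lipschitz on $[u_1,u_0]$. So, while $u\ge u_1$,
$$-\dot u\le\mu\phi(s)\le\mu(1+C\sigma)\phi(u),$$
with $C$ independent of $\lambda(0)$. By (3), reaching $u=u_1$ takes time at least
$$\frac1\mu\int_{u_1}^{u_0}\frac{du}{\phi(u)}-\frac C{\lambda(0)}.$$
Let $\lambda(0)\to\infty$, and then let $u_1\to0$ and $u_0\to\infty$. ∎

Local Lipschitz continuity was used only in Lemma 3. With a dead zone in the gain law, as in Ilchmann and Ryan (1994), arrival in fixed time holds without it. The gain may then diverge, but only at the instant of arrival.

**Proposition 1.** *Let $f\in C^1$ satisfy Assumption 1 and the PL inequality, and let $G=\nabla f$. In (2), replace $\sigma$ by $\max\{\sigma-\delta,0\}$, where $0<\delta<1/(1+b)$. Then every solution $(x,v)$ reaches, or converges to, a point of $X^\star\times\{0\}$ at a time*
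$$t_*\le\frac{T_\star+(b+4)/\lambda_0}{1-(1+b)\delta}.$$

*Proof.* Inequality (12) still holds, and $\int\max\{\sigma-\delta,0\}\le1/\lambda_0$. By Lemma 1, $V$ cannot remain positive up to the stated time. So either $V$ vanishes by then, or the solution ceases to exist at a time $t_*$ within the bound.

In the second case, the beginning of the proof of Lemma 3(b) shows that $x\to x_*$ for some $x_*$, that $N$ is bounded, and that $\lambda\to\infty$. Since $\dot\lambda/\lambda=O(\lambda)$, we have $\int_0^{t_*}\lambda=\infty$. Put $g_*=\nabla f(x_*)$ and $y=\|v-\Psi^{-1}(g_*)\|$. Lemma 2 gives
$$\dot y\le\lambda\big(\|\nabla f(x)-g_*\|-\tfrac12\|w-g_*\|\big).$$
For each $\epsilon>0$, there is thus $c>0$ such that, near $t_*$, we have $\dot y\le-c\lambda$ whenever $y\ge\epsilon$. Hence $y\to0$ and $w\to g_*$. If $g_*\ne0$, then $\sigma\to0$ and $\lambda$ is eventually constant, which is a contradiction. So $g_*=0$, which gives $x_*\in X^\star$ and $v\to0$. ∎

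## 4. Robustness Analysis

We now let the flow (2) receive an inexact gradient. Its parameters are unchanged, and it does not know the error level.

**Theorem 2 (Robustness of FxTS(AM)-GF).** *Under Assumptions 1–3, the flow (2) is FxTS, and $\lambda$ is bounded along every solution. The settling time is bounded in terms of $\mu,\theta,l,\lambda_0$, and $\phi$ alone. The condition $\theta<1$ cannot be relaxed.*

*Proof.* The first inequality of (6), together with (8) and (4), gives
$$\dot V\le\phi(s)N\Big(-\frac\nu2+\frac4\nu\sigma\Big)\le\frac4\nu\,\sigma P(N).\tag{13}$$
By (3), $V\le V(0)+4/(\nu\lambda_0)$. Lemma 3 now gives global existence and stability.

While $V>0$, put $S=H^{-1}(V)$. The PL inequality gives $V\le H(N/\nu)$, so $N\ge\nu S$. Define
$$\sigma_0=\frac{\nu^2}{16},\qquad\gamma=\frac\nu4\Big(\frac\nu2\Big)^{1+b},\qquad A=\Big(1+\frac l{2\mu}+\frac{lP(1)}{\lambda_0}\Big)^{1/2}.$$

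**Case 1: $\sigma\le\sigma_0$.** Here $s\ge N/2\ge\nu S/2$. Then (13) and (1) give $\dot V\le-\frac\nu4P(s)\le-\gamma P(S)$.

**Case 2: $\sigma>\sigma_0$ and $S\ge1$.** By (13), $\dot V/P(S)\le4\sigma P(N)/(\nu P(1))$.

**Case 3: $\sigma>\sigma_0$ and $S<1$.** Now $K(S)\le P(1)S^2$, so $\|\varepsilon\|\le\sqrt{lV}\le AS$. By (6) and (1),
$$\dot V\le\phi(s)(AS-s)\le P(AS)\le A^{1+b}P(S).$$

Since $\gamma\le1$, all three cases imply
$$\frac{\dot V}{P(S)}\le-\gamma+C\sigma(1+P(N)),\qquad C=\frac{1+A^{1+b}}{\sigma_0}+\frac4{\nu P(1)}.$$
By Lemma 1, $V$ vanishes by time $\gamma^{-1}\big(T_\star+(J+C)/\lambda_0\big)$. By Lemma 3(a), the solution is constant afterwards.

Finally, $\theta=1$ would permit $f=\frac\mu2\|x\|^2$ with $\varepsilon=-\nabla f$. Every state with $v=0$ is then an equilibrium. ∎

## 5. Regret Analysis

The static regret of a solution is $\mathcal R(t)=\int_0^t(f(x(\tau))-f^\star)\,d\tau$. For $E\ge0$, define
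$$\mathcal R_\star(E)=\int_0^E\frac{y\,dy}{P(\sqrt{2\mu y})}=\frac1{2\mu^2}\int_0^{\sqrt{2\mu E}}\frac{s^2}{\phi(s)}\,ds.$$
This is the total regret of FxTS-GF on $\frac\mu2\|x\|^2$ from an initial gap $E$. Momentum adds only a constant to it, even if the initial velocity is large and points uphill.

**Theorem 3 (Regret Bound).** *In the setting of Theorem 1, for every $v(0)$ and all $t\ge0$,*
$$\mathcal R(t)\le\mathcal R_\star\big(f(x(0))-f^\star\big)+\frac{b+2}{2\mu\lambda_0\min\{c_1,c_2\}}.$$
*If $b>3$, the regret is bounded uniformly over all initial states.*

*Proof.* Let $E=f(x)-f^\star$ and $u=\sqrt{2\mu E}\le N$. Using (1) and (4),
$$\dot E\le-\phi(s)(s-\sigma N)\le-P(N)+(b+2)\sigma P(N).$$
The function $\mathcal R_\star$ is $C^1$ on $[0,\infty)$ with $\mathcal R_\star'(0)=0$. For $E>0$,
$$\mathcal R_\star'(E)=\frac E{P(u)}=\frac u{2\mu\phi(u)}\le\frac1{2\mu\min\{c_1,c_2\}}.$$
Consequently,
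$$\frac d{dt}\mathcal R_\star(E)\le-E+\frac{(b+2)\,\sigma P(N)}{2\mu\min\{c_1,c_2\}}.$$
Integrate and apply (3). For the last claim, note that $\mathcal R_\star$ is bounded when $b>3$. ∎

## 6. FxTS Momentum Flow with a Constant Gain

If the gradient is globally Lipschitz, as in Budhraja et al. (2022), the adaptation can be switched off. This leaves the continuous system
$$\dot x=-\Phi(\Psi(v)),\qquad\dot v=\lambda\big(\nabla f(x)-\Psi(v)\big).\tag{14}$$
Neither convexity nor the condition $\lambda>L$ is needed. The proof uses a truncated form of the classical gradient–momentum cross term (Haraux and Jendoubi 1998).

**Theorem 4 (Constant Gain).** *Let Assumptions 1 and 2 hold, and let $\nabla f$ be $L$-Lipschitz with $L\ge\mu$. For every $\lambda>0$, the flow (14) is FxTS with settling time*
$$T\le48\,T_\star+\frac{60(1+b)L}{\mu\lambda}.$$

*Proof.* We have $\dot V=-P(s)$, so Lemma 3 gives global existence and stability. We bound the length of any compact time interval on which $A\le V\le2A$, where $A>0$. Set
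$$\tilde H(s)=\frac4\mu\Big(s^2+\frac L\lambda r(s)\phi(s)\Big),\qquad s_0=\tilde H^{-1}(A),\qquad r_0=r(s_0),\qquad m=\sqrt{\mu A}.$$
Then
$$s_0\le m/2,\qquad Lr_0\phi(s_0)\le\lambda m^2/4.\tag{15}$$
Call a time *slow* if $s<s_0$, and *fast* otherwise. Since $\int P(s)\le A$ over the interval, the fast times have measure at most $A/P(s_0)$.

Let $\Pi$ be the projection onto the closed unit ball, and consider
$$W=r_0\,\Pi(\nabla f/m)^\intercal\,\Pi(v/r_0)\in[-r_0,r_0].$$
By (15), the variation of the first projection contributes at least
$$-\frac{Lr_0\phi(s)}m\ge-\frac{\lambda m}4\,\frac{\phi(s)}{\phi(s_0)}$$
to $\dot W$.

**Case 1: slow times.** Here $K(s)/\lambda\le m^2/(4L)\le A/4$. Thus $f-f^\star\ge3A/4$, and $\|\nabla f\|\ge m$. The variation of the second projection contributes at least $\lambda(\|\nabla f\|-s)\ge\lambda m/2$. Hence $\dot W\ge\lambda m/4$.

**Case 2: fast times.** Almost everywhere on this set, the derivative of $\Pi(v/r_0)$ equals that of $\hat v$, which is $\lambda(I-\hat v\hat v^\intercal)\nabla f/\|v\|$. Its inner product with $\Pi(\nabla f/m)$ is nonnegative. Hence $\dot W\ge-\frac{\lambda m}4P(s)/P(s_0)$.

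Integrating $\dot W$ shows that the slow times have measure at most $8r_0/(\lambda m)+A/P(s_0)$. By (15),
$$\frac{8r_0}{\lambda m}\le\frac{2m}{L\phi(s_0)}\le\frac{m^2}{LP(s_0)}\le\frac A{P(s_0)}.$$
The interval therefore has length at most
$$\frac{3A}{P(s_0)}\le6\int_{A/2}^A\frac{dy}{P(\tilde H^{-1}(y))}.$$
Summing over $A=2^i$, $i\in\mathbb Z$, gives $T\le6I_{\tilde H}$.

Finally, $s\phi'(s)\le b\phi(s)$, and $\int_0^\infty r(s)s^{-2}ds=J$ by Tonelli's theorem. Thus $I_{\tilde H}\le8T_\star+4(1+b)JL/(\mu\lambda)$. The claim follows from $J<5/2$. ∎

## 7. Necessity of Fast Adaptation

We now show that no choice of static nonlinearities can replace the adaptation in (2). Consider a general momentum flow
$$\dot x=-h(\xi)\,v,\qquad\dot v=U(\xi),\qquad\dot z=Z(\xi),\qquad\xi=(x,F,g,v,z),\tag{16}$$
evaluated at $F=f(x)-f^\star$ and $g=\nabla f(x)$. The memory $z\in\mathbb R^k$ may contain a clock, gains, or running averages. The flow may even use the optimality gap.

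**Assumption 4.** The following hold on the region where $F>0$ and $g\ne0$.

1. The maps $U$ and $Z$ are continuous. Moreover, $\|Z\|/(1+\|z\|)$ is bounded whenever $(x,F,g,v)$ ranges over a compact set.
2. For $v\ne0$, the scalar $h$ is positive, locally bounded, and locally bounded away from zero. As $v\to0$, we have $h\|v\|\to0$, uniformly for the other arguments in compact sets.
3. At $v=0$, we have $g_iU_i>0$ whenever $g_i\ne0$.

Where $h$ is discontinuous, a solution may, as usual, use any value between its lower and upper limits.

Item 3 says that momentum starts from rest with the signs of the gradient. Up to the sign convention for $v$, Assumption 4 covers the heavy ball and its rescalings by powers of state-dependent norms, the momentum flow of Budhraja et al. (2022), the nonlinear-momentum flow of Shi (2026), and (14).

**Theorem 5 (Necessity of Fast Adaptation).** *Let $n\ge2$, $\mu>0$, and $z_0\in\mathbb R^k$, and let (16) satisfy Assumption 4. There is a function $f$ that satisfies Assumptions 1 and 2 with this $\mu$, has the unique minimizer $0$, and has the following property. For every integer $j\ge1$, some solution with $\|v(0)\|\le1$ and $z(0)=z_0$ satisfies*
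$$\|x(t)\|\ge j\qquad\text{for all }t\in[0,j].$$
*In particular, (16) is not FxTS for $f$.*

We first prescribe gradients that keep the momentum small, and then build a function having those gradients. This order of construction is familiar from lower bounds in discrete time, such as the heavy-ball cycles of Goujaud, Taylor, and Dieuleveut (2023).

*Proof.* Let $M=18\mu$ and $f_0(x)=\frac M2\|x\|^2$. We modify $f_0$ in the disjoint balls of radius $2$ about the points $x^j=100j\,e_2$. Fix $j$, and put $R=100jM$, $F_0=f_0(x^j)$, and
$$\mathcal A=\{g\in[-R,R]^n:\ |g_1|=R\ \text{ or }\ g_2=R\}.$$
Each vertex of the cube is joined to $Re_2$ by a polygonal path in $\mathcal A$: first change $g_1$, and then the other coordinates. Also,
$$|g_2-R|\le2|g_1|\qquad\text{for }g\in\mathcal A.\tag{17}$$

**Step 1: A slow trajectory.** We will choose a smooth map $\Gamma:\mathbb R\to\mathcal A$ and solve (16) with
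$$g=\Gamma(x_1),\qquad\dot F=g^\intercal\dot x,\qquad(x,F,v,z)(0)=(x^j,F_0,v^\circ,z_0),\qquad v^\circ=-\epsilon e_1.$$
As long as $t\le j$, $\|x-x^j\|\le1$, $|F-F_0|\le F_0/2$, and $\|v\|\le1$, Grönwall's inequality confines $z$ to a compact set independent of $\Gamma$. On the resulting compact set of arguments, $\|U\|\le C$ for some $C$.

Fix a small $\delta\in(0,\frac12)$ with $\sqrt nR\delta<F_0/2$. By Assumption 4, we can choose $c>0$ and $\epsilon\in(0,\frac12)$ such that, on this compact set and for $0<\|v\|\le2\epsilon$,
$$h\|v\|\le\delta/j,\qquad\text{and}\qquad\operatorname{sign}(g_i)\,U_i\ge c\ \text{ for all }i\text{ when }g\text{ is a vertex}.$$
If in addition $\|v-v^\circ\|\le\delta\epsilon$, then $\dot x_1=-hv_1$ lies in a fixed interval $[m_-,m_+]$ with $m_->0$. Choose $\beta\in(0,1)$ and $\Delta\in(0,\delta]$ so that
$$\frac{c(1-\beta)}{m_+}>\frac{C\beta}{m_-},\qquad\kappa:=\frac{C\Delta}{m_-}<\frac{\delta\epsilon}{2\sqrt n}.$$

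Divide the positive $x_1$-axis into cells of length $\Delta$. We define $\Gamma$ on a cell when the trajectory enters it. At that moment, select the vertex with $g_i=-R$ if $v_i\ge v_i^\circ$, and $g_i=R$ otherwise. Let $\Gamma$ be smooth with values in $\mathcal A$, equal to $Re_2$ near both ends of the cell, and equal to the selected vertex outside a set of length $\beta\Delta$. A solution through the cell exists by the standard theorem for upper semicontinuous inclusions with compact convex values (Filippov 1988).

Within a cell, $v_i$ changes by at most $\kappa$. Over a full cell, its net change has the sign of the selected $g_i$, by the choice of $\beta$. By induction, $|v_i-v_i^\circ|\le\kappa$ at cell boundaries, and $|v_i-v_i^\circ|\le2\kappa$ in between. Thus, for $t\le j$,
$$\|v-v^\circ\|<\delta\epsilon,\qquad\|x-x^j\|\le\delta,\qquad|F-F_0|\le\sqrt nR\delta.$$
None of the assumed constraints is ever reached, and each full cell takes time at least $\Delta/m_+$. The construction therefore reaches time $j$ after finitely many cells, all contained in $[0,2\delta]$. Set $\Gamma=Re_2$ elsewhere.

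**Step 2: Interpolation.** Since $x_1$ is bi-Lipschitz in $t$, the trajectory is a graph $x=X(x_1)$. Its derivative $X'=v/v_1$ is Lipschitz and satisfies $\|X'-e_1\|\le2\delta$. Extend $X$ along its end tangents to all of $\mathbb R$, and set
$$\tilde F(\tau)=F_0+\int_0^\tau\Gamma^\intercal X'.$$
Then $\tilde F(x_1(t))=F(t)$. For $\eta>0$, define
$$q(x)=\tilde F(x_1)-f_0(X(x_1))+\sum_{i=2}^n\big(\Gamma_i(x_1)-MX_i(x_1)\big)\,\eta\sin\frac{x_i-X_i(x_1)}\eta .$$
Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on the unit ball about $x^j$, supported in the open ball of radius $2$, and such that $\|\nabla\chi\|\le2$. On the latter ball, put
$$f=f_0+\chi q.$$
This function has a Lipschitz gradient there.

Along the trajectory, $f(X)=\tilde F$ and $\partial_if(X)=\Gamma_i$ for $i\ge2$. Differentiating the first identity and using $X_1'=1$ gives $\partial_1f(X)=\Gamma_1$ as well. Once we know that $f^\star=0$, the trajectory of Step 1 is therefore a solution of (16) for $f$.

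**Step 3: The PL inequality.** For $|\tau|\le2$, we have
$$X=x^j+\tau e_1+O(\delta),\qquad\tilde F=F_0+O(\delta),\qquad\tilde F'=\Gamma_1+O(\delta),$$
with constants depending only on $n$ and $R$. The second estimate uses that $\Gamma_1$ vanishes outside $[0,2\delta]$. Take $\delta$ small, carry out Step 1, and then take $\eta$ small. Up to errors that are uniformly as small as we wish on the ball,
$$q\approx-\tfrac M2x_1^2,\qquad\partial_1q\approx\Gamma_1-Mx_1,\qquad\partial_2q\approx(\Gamma_2-R)\cos\frac{x_2-X_2}\eta .$$
On this ball, $|x_1|\le2$ and $Mx_2\ge R-2M$. We can therefore arrange that
$$|q|\le3M,\qquad|\partial_1f-\chi\Gamma_1|\le7M,\qquad\partial_2f\ge R-\chi|\Gamma_2-R|-7M.$$
By (17),
$$\sqrt5\,\|\nabla f\|\ge2|\partial_1f|+\partial_2f\ge R-21M\ge0.79R,$$
so $\|\nabla f\|\ge R/3$. Also $0<f\le R^2/M$ on the ball. Hence
$$\tfrac12\|\nabla f\|^2\ge R^2/18\ge\mu f.$$

Perform this modification for every $j$, and keep $f=f_0$ elsewhere. Every bounded set meets only finitely many of the balls, so $f\in C^{loc}_{1,1}$. The function is positive except at $f(0)=0$, and it satisfies the PL inequality everywhere. The $j$-th trajectory stays within distance $1$ of $x^j$ on $[0,j]$, as required. ∎

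Theorems 1 and 5 locate the threshold for adaptation. Consider the gain law $\dot\lambda=\lambda^\alpha\sigma(1+P(N))$.

- For $\alpha=1$, the variable $z=\log\lambda$ puts the flow under Assumption 4. So FxTS fails on some PL function when $n\ge2$.
- For $1<\alpha\le2$, the budget in (3) becomes $\lambda_0^{1-\alpha}/(\alpha-1)$, and $\dot\lambda/\lambda\le\lambda_0^{\alpha-2}\lambda\sigma(1+P(N))$. The proofs of Lemma 3 and Theorem 1 then give FxTS for every function satisfying Assumptions 1 and 2.

## 8. Conclusion

A flow driven only by momentum can converge in fixed time under the same hypotheses as the first-order flow, with nearly the same settling-time and regret bounds, and in the presence of relative gradient errors. One superlinearly adapted gain is enough, whereas memory of linear growth is not. These results concern continuous time and do not bound the number of gradient evaluations of a discrete method. The final gain is finite, but it depends on the objective and on the initial state. Controlling it sharply would be the first step toward an explicit discretization.
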